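# An Internal Model Principle for Stochastic Linear Tracking with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a mean square stabilizable linear system with state- and control-dependent noise can track a quasi-periodic reference with vanishing error and bounded power, and how complex a robust tracker must be. The plant has $n$ measured states, $m$ inputs, $q$ outputs and one Brownian motion. We first give necessary and sufficient conditions for exact tracking. Generically they require $m\ge 2q$. We then show that no linear controller tracks exactly on a neighborhood of a plant. For generic plants with $m=2q$ and $n>q$, a nonlinear controller does so whenever the nominal problem is solvable. Among locally Lipschitz periodic hybrid controllers, the least order lies between $N=2q(n-q+r)$ and $N+q+2$, where $r$ is the dimension spanned by the reference and its derivative. Robust tracking of one set-point, which takes one integrator without noise, thus takes between $2n$ and $2n+3$ controller states.

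## I. Introduction

Tracking for deterministic linear systems rests on two results. The regulator equations decide whether the error can be driven to zero [2], and generically one input per output is enough. The internal model principle [3], [4] describes the controllers that keep the error at zero when the plant is perturbed. They contain one copy of the reference generator per output. With the state measured, such a controller is linear and its order does not depend on the order of the plant.

Multiplicative noise changes the problem, because a persistent reference keeps the diffusion active. Chen, Xu and Wang [1] treat this situation with an average quadratic cost and learn the optimal feedback and feedforward gains from data. Their criterion trades error against effort, and leaves open whether the error can be removed. Mellone and Scarciotti [5] study its removal for single-input single-output plants. They characterize an ideal problem in which the Brownian motion is available for feedback, and approximate the ideal solution by hybrid controllers. See [6] for nonlinear plants.

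Two questions therefore arise. First, when can a multivariable plant be made to track exactly with bounded power? Second, what replaces the internal model principle? We know of no earlier answer to the second question.

This paper shows that exact tracking is possible precisely when the regulator equations have a solution whose noise can be confined to a stable subspace hidden from the output. Generically this takes two inputs per output, one for its drift and one for its diffusion.

Our main results concern robustness. The hidden states never settle, so the input must cancel their effect on the output at every instant. We prove that this forces a robust controller to store the cancelling gain of the actual plant. For generic plants with fixed $m\ge2q$, the order of a locally Lipschitz periodic controller must therefore grow linearly with $n$. For $m=2q<2n$ we construct a controller that meets the lower bound up to $q+2$ states. It learns the gain along one sample path, and its error decays exponentially in mean square.

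Several tools are borrowed. The solvability analysis uses the cheap control limit of [9], the stochastic Riccati theory of [10], [11], and controlled invariance [12]. The lower bound starts from the limit set viewpoint of [7]. The construction uses the perturbed Lyapunov function method of stochastic approximation [13]. For deterministic nonlinear plants, finite-dimensional robust regulation can fail under unstructured perturbations [8]. Here the plant is linear and its uncertainty is finite-dimensional.

Section II states the problem and characterizes its solvability. Section III counts the inputs and controller states that are needed and constructs the controller. Section IV gives two examples, and Section V concludes. Proofs are in the Appendix.

*Notation.* The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $|M|_P^2=\operatorname{tr}(M^\top PM)$, and $(a;b)$ stacks $a$ over $b$. Stability always means mean square stability. We write $A_K=A-BK$ and $C_K=C-DK$. A property is *generic* if it holds for all $(A,B,C,D)$ outside a proper algebraic subset, the other data being fixed. The constant $c$ may change from line to line.

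## II. Problem formulation and preliminaries

### A. Problem formulation

As in [1], the plant $\mathcal S=[A,B|C,D]$ and the reference are

$$\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dw,\qquad y=Hx,\tag{1}$$

$$\dot x_d=A_dx_d,\qquad y_d=H_dx_d,\qquad x_d(0)=x_{d0}.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$, $x_d\in\mathbb R^{n_d}$, and $w$ is a scalar Brownian motion. An *input* is any progressively measurable process with locally square integrable paths. The tracking error is $e=y-y_d$.

**Assumption 1.** $\mathcal S$ is mean square stabilizable and $\operatorname{rank}H=q$.

**Assumption 2.** $A_d$ is diagonalizable over $\mathbb C$ with spectrum on the imaginary axis, $x_{d0}$ is a cyclic vector of $A_d$, and $H_d\ne0$.

Both assumptions are in force throughout.

**Remark 1.** Cyclicity is obtained by restricting (2) to the span of its trajectory. The time average of $x_dx_d^\top$ is then positive definite. We choose coordinates in which it equals $I$, so that $A_d^\top=-A_d$.

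*Exact tracking* means

$$\sup_{t\ge0}\mathbb E\big(|x(t)|^2+|u(t)|^2\big)<\infty,\qquad \lim_{t\to\infty}\mathbb E|e(t)|^2=0.\tag{3}$$

A *controller of order $\nu$* has a right-continuous state $\eta\in\mathbb R^\nu$, a fixed initial value, and equations

$$\begin{aligned}u&=g(t,\eta,x,x_d),\\ \dot\eta&=f(t,\eta,x,x_d),&&t\notin h\mathbb N,\\ \eta(t)&=f_+(t,\eta(t^-),x,x_d),&&t=h,2h,\dots\end{aligned}\tag{4}$$

The three maps are measurable and $T$-periodic in $t$, where $T$ is a multiple of $h>0$. They are locally bounded and locally Lipschitz in the other variables, uniformly in $t$. The controller is *linear* if the maps are linear in those variables. The class includes all smooth time-invariant controllers and smooth sampled-data controllers.

**Definition 1 (Robust regulator).** Controller (4) is a robust regulator of $\mathcal S$ if the following holds for all plants in a neighborhood of $(A,B,C,D)$ and all $x(0)$. The solution is global, (3) holds, and the variables $\sup_{t\le s\le t+1}|\eta(s)|$, $t\geq0$, are bounded in probability.

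**Problem 1.** Decide when (3) can be achieved, and find the least order of a robust regulator.

### B. Solvability analysis

For symmetric $P$, define
$$\mathcal M_P(x,u)=2x^\top P(Ax+Bu)+|Cx+Du|_P^2+|Hx|^2 .$$
For $\alpha>0$, the regulation problem with running cost $|Hx|^2+\alpha(|x|^2+|u|^2)$ has a value matrix $P_\alpha>0$ and a stabilizing optimal gain $K_\alpha$ [10], [11]. Its Riccati equation says that

$$\mathcal M_{P_\alpha}(x,u)+\alpha(|x|^2+|u|^2)\ge0,\tag{5}$$

with equality for $u=-K_\alpha x$. As $\alpha\downarrow0$, $P_\alpha$ decreases to some $P_0\ge0$ with $\mathcal M_{P_0}\ge0$. If $\mathcal M_P\ge0$, Itô's formula along $u=-K_\alpha x$ gives $P\le P_\alpha$. Hence $P_0$ is the largest solution of the linear matrix inequality $\mathcal M_P\ge0$.

For $\alpha\ge0$, write $\Sigma=C\Pi+D\Gamma$ and define

$$J_\alpha=\min_{A\Pi+B\Gamma=\Pi A_d}\Big\{|H\Pi-H_d|^2+|\Sigma|_{P_\alpha}^2+\alpha\big(|\Pi|^2+|\Gamma|^2\big)\Big\}.\tag{6}$$

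These are least squares problems in $(\Pi,\Gamma)$, so the minima exist, and $J_\alpha\downarrow J_0$.

Fix $\alpha>0$ and a minimizer. There is a Lagrange multiplier $S$ with
$$A^\top S+SA_d+H^\top(H\Pi-H_d)+C^\top P_\alpha\Sigma+\alpha\Pi=0,\qquad B^\top S+D^\top P_\alpha\Sigma+\alpha\Gamma=0.$$
Put $\tilde x=x-\Pi x_d$, $\tilde u=u-\Gamma x_d$, $V=|\tilde x|_{P_\alpha}^2+2\tilde x^\top Sx_d$, and $c_\alpha=|e|^2+\alpha(|x|^2+|u|^2)$. The multiplier equations cancel the cross terms in the drift $a_V$ of $V$, and (5) gives

$$a_V+c_\alpha=\mathcal M_{P_\alpha}(\tilde x,\tilde u)+\alpha(|\tilde x|^2+|\tilde u|^2)+j_\alpha\ \ge\ j_\alpha .\tag{7}$$

Here
$$j_\alpha=|(H\Pi-H_d)x_d|^2+|\Sigma x_d|_{P_\alpha}^2+\alpha(|\Pi x_d|^2+|\Gamma x_d|^2)$$
is bounded and has time average $J_\alpha$. The law $\tilde u=-K_\alpha\tilde x$ gives equality in (7), so its expected average cost is $J_\alpha$. No input does better, even on individual paths.

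**Lemma 1.** For every input and every $\alpha>0$, almost surely $\liminf_{t\to\infty}t^{-1}\int_0^tc_\alpha\,\mathrm ds\ge J_\alpha$.

See Appendix A. For symmetric $Z$ of size $n+m$, let $X$ denote its upper left $n\times n$ block, and set
$$\mathcal G(Z)=[A\ B]Z[I\ 0]^\top+[I\ 0]Z[A\ B]^\top+[C\ D]Z[C\ D]^\top .$$

**Theorem 1.**

1) For every input, $\liminf_t t^{-1}\int_0^t|e|^2\mathrm ds\ge J_0$ almost surely on the event $\limsup_t t^{-1}\int_0^t(|x|^2+|u|^2)\mathrm ds<\infty$. The infimum of the expected average of $|e|^2$ over stabilizing static linear laws is $J_0$.

2) The following are equivalent.

(a) Some input achieves (3) from some initial state.

(b) The regulator equations
$$A\Pi+B\Gamma=\Pi A_d,\qquad H\Pi=H_d\tag{8}$$
have a solution for which some $Z\ge0$ satisfies $\mathcal G(Z)+\Sigma\Sigma^\top\le0$ and $HX=0$.

(c) There are a solution of (8), a stabilizing gain $K$, and a subspace $\mathcal V$ invariant under $A_K$ and $C_K$, such that
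$$\operatorname{im}(C\Pi+D\Gamma)\subset\mathcal V\subset\ker H.$$

Under (c), the law $u=\Gamma x_d-K(x-\Pi x_d)$ achieves (3) from every initial state.

See Appendix B. We call $\mathcal S$ *regulable* if these conditions hold.

**Remark 2.** By a Schur complement, (b) is a semidefinite feasibility problem. The number $J_0/2$ is the limit of the optimal cost in [1], with $Q=I$, as the control weight tends to zero. For a known plant, access to the past of $w$ gives no advantage over static state feedback in achieving (3).

## III. Main results

### A. Useful subspaces and lemmas

A subspace is *controlled invariant* if, at each of its points, some input value places both the drift and the diffusion vector in it. A *tracking subspace* is a controlled invariant subspace $\mathcal U$ of the joint system (1)–(2) that lies in $\{Hx=H_dx_d\}$ and projects onto $\mathbb R^{n_d}$. Define

$$\ell=\min_{\mathcal U}\dim\mathcal U-n_d,\qquad r=\operatorname{rank}(H_d;H_dA_d),\tag{9}$$

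with $\ell=\infty$ if there is no tracking subspace. Thus $\ell$ counts the state directions that must fluctuate while $e\equiv0$. A set-point has $r=1$, and a sinusoid has $r=2$.

**Lemma 2.** The following properties are generic.

1) Every nonzero controlled invariant subspace of $\ker H$ has dimension at least $n+q-m$.
2) If $m<n+q$, no solution of (8) has $\Sigma=0$.
3) $\ell\ge n+q-m$.

**Theorem 2.** If $m<2q$, a generic plant is not regulable. If also $m\le n$, a generic plant has $J_0>0$.

Both results are proved in Appendix C.

When $m\ge2q$, the matrix $M=(HB;HD)$ generically has rank $2q$. Whenever it does, choose coordinates $x=(y;z)$ and $u=(u_a;u_b)$ in which $M=[I\ 0]$. Let $\phi\in\mathbb R^{n-q+r}$ consist of $z$ and of $r$ linearly independent entries of $(y_d;\dot y_d)$. Then, for constant matrices $\Theta^\circ$ and $\Lambda$,

$$\mathrm de=a\,\mathrm dt+b\,\mathrm dw,\qquad (a;b)=u_a-\Theta^\circ\phi+\Lambda e.\tag{10}$$

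So $e\equiv0$ forces $u_a=\Theta^\circ\phi$. The *cancelling gain* $\Theta^\circ$ has

$$N=2q(n-q+r)$$

entries. The equation for $z$ with $y=y_d$ and $u_a=\Theta^\circ\phi$ is the *zero dynamics*.

For $m=2q$, the zero dynamics is a linear Itô equation forced by $x_d$. We call it stable if its unforced part is stable. It then has a unique solution on $\mathbb R$ with bounded second moments, the *steady state*, which attracts all solutions exponentially.

The law of the steady state at time $t$ is a continuous function of $x_d(t)$. Since (2) is a minimal rotation on the closure of its orbit, time averages of steady state expectations of bounded continuous functions converge, uniformly in the initial phase. We denote these averages by $\langle\cdot\rangle$.

**Lemma 3.** Suppose $m=2q$, $M$ is invertible, $\ell=n-q$, and $\mathcal S$ is regulable.

1) The zero dynamics is stable.
2) If $n>q$, some coordinate of $z$, say $z_1$, has a diffusion coefficient $\sigma(z,x_d)$ in the zero dynamics that is a nonzero linear form. With $\omega=\exp(-|z|^2)$,
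$$G_1:=\langle\omega\phi\phi^\top\rangle>0,\qquad G_2:=\langle\omega\sigma^2\phi\phi^\top\rangle>0 .$$

See Appendix D.

### B. The internal model principle

**Theorem 3.** Let (4) be a robust regulator of $\mathcal S$ of order $\nu$.

1) It is not linear.
2) If $\operatorname{rank}M=2q$, then $\nu\ge2q(\ell+r)-(n-q)$.
3) If moreover $m=2q$ and $\ell=n-q$, then $\nu\ge N$.

See Appendix E.

**Remark 3.** The proof of 3) exhibits an $N$-parameter family of plants whose state processes coincide once $e\equiv0$. Each requires a different input. Within this family, the cancelling gain is recovered from the limiting closed-loop state by the formula (14). In this sense the controller contains a model of the plant.

**Remark 4.** By Lemma 2, generic plants with $m\ge2q$ need
$$\nu\ge(2q-1)n-2q(m-q-r)+q.$$
A fixed number of extra actuators therefore does not remove the growth in $n$. Scaling $(C,D)$ by a nonzero factor changes neither $\ell$ nor $\operatorname{rank}M$, so the bounds hold for arbitrarily weak noise.

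### C. A robust regulator of nearly minimal order

Assume the hypotheses of Lemma 3 and $n>q$. Apply

$$u=\Theta\phi-\Lambda e-(e;0),\tag{11}$$

where $\Theta$ is adjusted within the closed ball $\mathcal B$ of radius $\delta$ about $\Theta^\circ$. For the nominal plant and $\Theta=\Theta^\circ$, this gives $\dot e=-e$. The unforced closed loop is then block triangular with stable diagonal blocks. Let $U(e,z)$ be a strict quadratic Lyapunov function for it.

Increments of $e$ reveal the mismatch in the drift. The mismatch in the diffusion has no effect on their mean, so we correlate them with increments of $z_1$.

> **Algorithm 1: Robust regulator**
>
> **Initialization:** $\Theta=\Theta^\circ$, $\bar e=0$, $\bar z=0$, $\chi=0$.
>
> Apply (11) at all times. At $t=h,2h,\dots$, using the current values of $e,z,\phi,\omega,\sigma$:
>
> 1. Set $\varepsilon=e-(1-h)\bar e$ and $\Xi=\omega\,\big(\beta\varepsilon;\ \sigma\,(z_1-\bar z)\,\varepsilon\big)\,\phi^\top$.
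> 2. Update $\Theta\leftarrow\operatorname{Proj}_{\mathcal B}(\Theta-\gamma\chi\Xi)$.
> 3. Store $\bar e\leftarrow e$ and $\bar z\leftarrow z_1$.
> 4. If $t$ is a multiple of $T$, set $\chi\leftarrow\min\{1,(U_0+1-U(e,z))^+\}$.

This is a controller of the form (4), with state $(\Theta,\bar e,\bar z,\chi)$ and order $N+q+2$.

**Theorem 4.** Suppose $m=2q$, $M$ is invertible, $\ell=n-q\ge1$, and $\mathcal S$ is regulable. There are positive $U_0,\beta,T,\delta,h,\gamma$ for which Algorithm 1 is a robust regulator. For every plant near $\mathcal S$ and every $x(0)$, $e$ tends to zero and $\Theta$ tends to the cancelling gain of that plant, exponentially in mean square.

See Appendix F. Combining Lemma 2 with Theorems 3 and 4 answers Problem 1 for the smallest generic number of inputs.

**Corollary 1.** Let $m=2q$ and $n>q$. A generic plant has a robust regulator if and only if it is regulable. The least order $\nu^*$ then satisfies
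$$2q(n-q+r)\ \le\ \nu^*\ \le\ 2q(n-q+r)+q+2 .$$

## IV. Examples

**One actuator.** The spring–mass–damper of [1] has $H=[1\ 0]$ and
$$A=\begin{bmatrix}0&1\\-5&-0.5\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0.1&0.2\\0.2&0.3\end{bmatrix},\quad D=\begin{bmatrix}0\\0.1\end{bmatrix}.$$
Let $k\approx31.876$ be the positive root of $2k^2+107k=5443$. Put
$$p_1=\frac1{2k-(0.1-0.2k)^2},\qquad p_2=\frac{0.04\,p_1}{107+2k},\qquad \zeta=x_2+kx_1,$$
and $|x|_P^2=p_1x_1^2+p_2\zeta^2$. Expansion gives $\mathcal M_P=p_2(b_\zeta+10\zeta)^2$, where $b_\zeta$ is the diffusion coefficient of $\zeta$. Hence $P\le P_0$.

The feedback $b_\zeta=-10\zeta$ gives $\mathbb E\int_0^\infty y^2\,\mathrm dt\le|x(0)|_P^2$. It is stabilizing because $(A_K,H)$ is observable. Therefore $P_0=P$.

For $y_d\equiv1$, the feasible points of (6) are $\Pi=(s;0)$ and $\Gamma=5s$, with $\Sigma=(0.1s;0.7s)$. This gives $J_0\approx5.55\times10^{-4}$. By Theorem 1, no input of bounded average power and state achieves a long-run root mean square error below $2.35\%$ of the set-point.

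**Two actuators.** For $n\geq2$, $\kappa\ne0$ and $y_d\equiv1$, consider
$$\mathrm dy=u_1\mathrm dt+u_2\mathrm dw,\qquad \mathrm dz_1=-z_1\mathrm dt+\kappa y\,\mathrm dw,\qquad \dot z_j=-z_j+z_{j-1}\quad(2\le j<n).$$
The law $u=(1-y;0)$ is stabilizing and achieves (3). Every tracking subspace contains the $z_1$ direction, through the diffusion, and hence all $z$ directions, through the drift. So $\ell=n-1$, and Theorems 3 and 4 give
$$2n\le\nu^*\le2n+3 .$$
If the noise is deleted and only $(A,B)$ is uncertain, a proportional–integral law on $u_1$ is a robust regulator of order one.

## V. Conclusion

Under multiplicative noise, exact tracking generically requires two inputs per output. Robust exact tracking also requires a nonlinear controller, and for generic plants with $m=2q<2n$ its least order in the class (4) has been determined up to $q+2$. The robustness obtained is local, and the state is measured. The sharp order for $m>2q$ and the error feedback case are not treated here.

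## Appendix

### A. Proof of Lemma 1

Add a constant to $V$ so that $1+|x|^2/c\le V\le c(1+|x|^2)$. Its diffusion coefficient satisfies $b_V^2\le cV(|x|^2+|u|^2)$.

Take a smooth nonincreasing $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $L\ge3$, let $F'(v)=\vartheta(\log v/\log L)$ on $v\ge1$. Then $F$ is bounded, and
$$0\le F'\le1,\qquad 1-F'(v)\le v/L,\qquad |F''(v)|\le c/(v\log L).$$
Itô's formula for $F(V)$ and (7) give
$$\int_0^tc_\alpha\,\mathrm ds\ge\int_0^tj_\alpha\,\mathrm ds-\frac c{\log L}\int_0^t(1+|x|^2+|u|^2)\,\mathrm ds+\mathsf m_t-c_L .$$
Here $c$ does not depend on $L$, and $\mathsf m$ is a continuous local martingale with quadratic variation at most $c_L\int_0^t(|x|^2+|u|^2)\mathrm ds$.

On a path where the lower limit is finite, take times along which it is attained. Along them $\int_0^t(|x|^2+|u|^2)\mathrm ds=O(t)$, so $\mathsf m_t=o(t)$ by the strong law for local martingales. Divide by $t$, pass to the limit, and let $L\to\infty$ through the integers. $\square$

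### B. Proof of Theorem 1

1) Let $\alpha\downarrow0$ in Lemma 1 to get the pathwise bound. Applying Fatou's lemma first gives the bound in expectation. The laws $\tilde u=-K_\alpha\tilde x$ have expected average error at most $J_\alpha$.

2) We use two facts.

*Fact 1.* Given a matrix $\Sigma$, let $Z_\alpha$ be the sum of $\mathbb E\int_0^\infty(x;u)(x;u)^\top\mathrm dt$ over the trajectories of $u=-K_\alpha x$ started at its columns. Itô's formula and the definition of $P_\alpha$ give

$$\mathcal G(Z_\alpha)=-\Sigma\Sigma^\top,\qquad \operatorname{tr}(HX_\alpha H^\top)+\alpha\operatorname{tr}Z_\alpha=|\Sigma|_{P_\alpha}^2 .\tag{12}$$

*Fact 2.* Let $Z\ge0$ and $\mathcal G(Z)+\Sigma\Sigma^\top\le0$. Then there are $K$ and $\mathcal V$ with $\operatorname{im}\Sigma\subset\mathcal V\subset\operatorname{im}X$, such that $\mathcal V$ and $\operatorname{im}X$ are invariant under $A_K$ and $C_K$, and the closed loop is stable on $\mathcal V$.

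To prove this, write $Z=(I;-K)X(I;-K)^\top+\operatorname{diag}(0,Z')$ with $Z'\ge0$. Then
$$\mathcal L(X)+\Sigma\Sigma^\top\le0,\qquad \mathcal L(X):=A_KX+XA_K^\top+C_KXC_K^\top .$$
For $v\in\ker X$, the quadratic form of the left side is $|C_K^\top v|_X^2+|\Sigma^\top v|^2$, so both terms vanish. A semidefinite matrix annihilates any vector on which its form vanishes, whence $XA_K^\top v=0$. Thus $\operatorname{im}X$ is invariant and contains $\operatorname{im}\Sigma$.

Since $\exp(t\mathcal L)$ preserves positive semidefiniteness,
$$X':=\int_0^\infty\exp(t\mathcal L)(\Sigma\Sigma^\top)\,\mathrm dt\le X .$$
Also $\mathcal L(X')=-\Sigma\Sigma^\top$ and $\exp(t\mathcal L)X'\to0$. The preceding argument applies to $X'$, so $\mathcal V=\operatorname{im}X'$ has the required properties.

(a)⇒(b). Lemma 1, Fatou's lemma and (3) give $J_\alpha\le c\alpha$. Hence the minimizers of (6) are bounded, and $H\Pi_\alpha\to H_d$. Apply (12) to $\Sigma_\alpha=C\Pi_\alpha+D\Gamma_\alpha$. It shows that $Z_\alpha$ is bounded and $HX_\alpha H^\top\to0$. A subsequential limit satisfies (b).

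(b)⇒(c). Fact 2 gives $K_1$ and $\mathcal V\subset\ker H$. After the substitution $u=-K_1x+v$, the plant descends to $\mathbb R^n/\mathcal V$. Projecting the matrix of Fact 1 with $\Sigma=I$ gives $\bar Z\ge0$ with $\bar{\mathcal G}(\bar Z)<0$ for the quotient plant. By Fact 2, the quotient has a stabilizing gain. Add its lift to $K_1$. The resulting closed loop is block triangular with stable diagonal blocks, and so is stable.

(c)⇒(a). Under the stated law,
$$\mathrm d\tilde x=A_K\tilde x\,\mathrm dt+(C_K\tilde x+\Sigma x_d)\,\mathrm dw,$$
so second moments are bounded. Modulo $\mathcal V$ the forcing vanishes, and $e=H\tilde x$ depends only on the class of $\tilde x$ modulo $\mathcal V$. Hence $\mathbb E|e|^2\to0$. $\square$

### C. Proofs of Lemma 2 and Theorem 2

*Lemma 2.* 1) A $k$-dimensional subspace of $\ker H$, together with a gain on it, depends on $k(n-q-k)+mk$ parameters. Its invariance imposes $2k(n-k)$ independent linear conditions on $(A,C)$. For $1\le k<n+q-m$, the conditions outnumber the parameters. The plants concerned therefore form a semialgebraic set of positive codimension.

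2) Take $A_dv=\lambda v$ with $H_dv\ne0$. A solution of (8) with $\Sigma=0$ gives the null vector $(\Pi v;\Gamma v;-1)$ of
$$\begin{bmatrix}A-\lambda I&B&0\\C&D&0\\H&0&H_dv\end{bmatrix}.$$
It suffices to find one complex plant for which this matrix is injective. The last block row defines a subspace of dimension $n+m+1-q\le2n$. This subspace projects injectively onto the first $n+m$ coordinates. The first two block rows form an arbitrary map from $\mathbb C^{n+m}$ to $\mathbb C^{2n}$, so they can be chosen injective on its image.

3) For a tracking subspace $\mathcal U$, the set $\mathcal V=\{x:(x;0)\in\mathcal U\}$ is a controlled invariant subspace of $\ker H$, of dimension $\dim\mathcal U-n_d$. If $\mathcal V=0$, then $\mathcal U$ is the graph of a solution of (8) with $\Sigma=0$. Now apply 1) and 2). $\square$

*Theorem 2.* If $m<2q$, then $n+q-m>\dim\ker H$. By Lemma 2, generically the only controlled invariant subspace of $\ker H$ is zero, and every solution of (8) has $\Sigma\ne0$. Condition (c) therefore fails.

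If also $m\le n$, then $D$ is generically injective. Suppose $J_0=0$. Then (8) has a solution with $P_0\Sigma=0$ and $\Sigma\ne0$. By (12), $\operatorname{tr}Z_\alpha$ stays away from zero and $HX_\alpha H^\top\to0$. A limit point $Z$ of $Z_\alpha/\operatorname{tr}Z_\alpha$ has trace one, $\mathcal G(Z)\le0$ and $HX=0$.

By Fact 2, $\operatorname{im}X$ is controlled invariant, so $X=0$. Then $Z=\operatorname{diag}(0,Z')$ and $DZ'D^\top\le0$. This forces $Z=0$, a contradiction. $\square$

### D. Proof of Lemma 3

1) Condition (c) gives the tracking subspace $\{(\Pi x_d+v;x_d):v\in\mathcal V\}$. Since $\ell=n-q$, we have $\mathcal V=\ker H$. By (10), the stable closed loop restricted to $\ker H$ is the unforced zero dynamics.

2) If all diffusion coefficients vanished, the steady state would be a linear function of $x_d$, and $\ell$ would be zero. Hence $\sigma$ exists.

We claim that, almost surely, a given nonzero linear form in $(z,x_d)$ vanishes on no time interval along the steady state. Suppose it vanishes on an interval with rational endpoints, on an event of positive probability. On that event its quadratic variation vanishes there. So does its diffusion coefficient, and then its drift.

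Both coefficients are again linear forms in $(z,x_d)$. By iteration, the state lies in a proper subspace invariant under the drift and diffusion matrices of $(z,x_d)$. Since $x_d(t)$ is cyclic, this gives a tracking subspace of dimension less than $n-q+n_d$. This contradicts $\ell=n-q$ and proves the claim.

For $v\ne0$, each of $\sigma$ and $v^\top\phi$ is thus nonzero on a dense open set of times, and so is their product. The expectation of $\omega\sigma^2(v^\top\phi)^2$ is then a nonnegative continuous function of the phase $x_d$ that is not identically zero. Its average is positive. This proves $G_2>0$, and $G_1>0$ follows in the same way. $\square$

### E. Proof of Theorem 3

1) Under (3), the drift of $e$ is bounded in $L^2$. Itô's formula for $|e|^2$ gives
$$\int_t^{t+1}\mathbb E|H(Cx+Du)|^2\,\mathrm ds\to0 .$$
By Jensen's inequality, the same holds with $x,u$ replaced by their means. For a linear controller these means do not depend on $C$. Apply this to $C$ and to $C+\delta I$ with small $\delta\ne0$, and subtract. We obtain $\int_t^{t+1}|\mathbb Ey|^2\mathrm ds\to0$. Since $\mathbb Ee\to0$, this contradicts the fact that $|y_d|^2$ has positive time average.

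We prove 2) and 3) together.

*Step 1: a family of plants with the same zero dynamics.* Let $\hat\phi(x,v)$ be obtained from $\phi$ by replacing $y_d$ with $Hx$, and $\dot y_d$ with $H(Ax+Bv)$. For $\Theta$ near $\Theta^\circ$, let $\mathcal S_\Theta$ be the nominal plant driven by the input $v=(v_a;v_b)$ defined by
$$u_a=v_a+(\Theta-\Theta^\circ)\hat\phi(x,v),\qquad u_b=v_b .$$
This determines $v$ as a linear function of $(x,u)$, and $\mathcal S_\Theta\to\mathcal S$ as $\Theta\to\Theta^\circ$. The controller therefore regulates $\mathcal S_\Theta$ for all $\Theta$ in an open ball $\mathcal O$.

Consider a closed-loop solution of $\mathcal S_\Theta$ with $e\equiv0$. The drift and diffusion of $e$ vanish, so $v_a=\Theta^\circ\phi$ and $\hat\phi=\phi$. Consequently

$$g_a\big(t,\eta,(y_d;z),x_d\big)=\Theta\phi\quad\text{for almost every }t,\text{ almost surely}.\tag{13}$$

Moreover, $\xi=(z;\eta)$ solves the *clamped system*. This consists of the nominal zero dynamics with $u_b=g_b$, and of (4) with $y=y_d$. The clamped system does not depend on $\Theta$.

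*Step 2: solutions with $e\equiv0$ exist.* Fix $\Theta\in\mathcal O$ and a closed-loop solution. By (3), Doob's inequality and Definition 1, the suprema of $|x|+|\eta|$ over intervals of any fixed length are bounded in probability.

Let $\pi_k$ be the law of $(x,\eta,x_d)(kT)$. Choose $k_i\to\infty$ with $x_d(k_iT)\to x_{d0}$. By a diagonal argument, we may assume that $\pi_{k_i-j}$ converges weakly to some $\pi^{(j)}$ for each $j\ge0$.

Realize these initial laws by almost surely convergent variables independent of $w$. After truncating the coefficients outside a ball, the corresponding solutions converge in probability, uniformly on bounded intervals. The bound on the suprema allows the truncation to be removed.

Thus the solution started from $\pi^{(j)}$ is global, has $e\equiv0$, and has law $\pi^{(0)}$ at time $jT$. Conditioning on the initial state shows that (13) holds along the clamped solution from $\pi^{(0)}$-almost every $\xi(0)$, with $x_d(0)=x_{d0}$.

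In case 3), $z$ obeys the zero dynamics independently of $\eta$, and this equation is stable by Lemma 3. The laws $\pi^{(j)}$ form a tight family. Letting $j\to\infty$ shows that the $z$-marginal of $\pi^{(0)}$ is the steady state law $\mu$ at time zero. In particular, it does not depend on $\Theta$.

*Step 3: the state determines the gain.* For an integer $\rho$ and $|\xi_0|<\rho$, run the clamped system from $\xi_0$ on $[0,h)$, with $x_d(0)=x_{d0}$. Put $\varpi_t=(\rho-\sup_{s\le t}|\xi(s)|)^+$ and
$$\mathsf G_\rho(\xi_0)=\mathbb E\int_0^h\varpi_t\,\phi\phi^\top\mathrm dt,\qquad \mathsf L_\rho(\xi_0)=\mathbb E\int_0^h\varpi_t\,g_a\phi^\top\mathrm dt .$$
These depend only on the coefficients inside the ball of radius $\rho$, so we may take the coefficients globally Lipschitz. The integrands are bounded Lipschitz functionals of the path. Hence $\mathsf G_\rho$ and $\mathsf L_\rho$ are Lipschitz in $\xi_0$. Neither depends on $\Theta$.

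If (13) holds from $\xi_0$, then

$$\Theta\,\mathsf G_\rho(\xi_0)=\mathsf L_\rho(\xi_0).\tag{14}$$

We claim that $\operatorname{rank}\mathsf G_\rho(\xi_0)\ge\ell+r$. Let $\mathcal U$ be the range of $\mathbb E\int_0^h\varpi_t(x;x_d)(x;x_d)^\top\mathrm dt$. While $\varpi_t>0$, the process $(x;x_d)$ solves the nominal plant and stays in $\mathcal U$. Its drift and diffusion therefore lie in $\mathcal U$ almost everywhere.

The points of $\mathcal U$ at which some input value has this property form a subspace. That subspace carries the process, so it equals $\mathcal U$. Since $\mathcal U$ contains a point over the cyclic vector $x_{d0}$, it is a tracking subspace.

The map $\phi$ is injective on $\mathcal U\cap\{x_d=0\}$, which has dimension at least $\ell$. Its last $r$ components vanish there and map $\mathcal U$ onto $\mathbb R^r$. This proves the claim.

*Step 4: dimension count.* Some principal submatrix $\mathsf G_{II}$ of size $\ell+r$ is invertible at $\xi_0$. Where it is invertible, (14) gives the columns of $\Theta$ indexed by $I$ as
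$$\Theta_I=\big(\mathsf L_I-\Theta_{I^c}\mathsf G_{I^cI}\big)\mathsf G_{II}^{-1}\in\mathbb R^{2q\times(\ell+r)} .$$
For fixed $\Theta_{I^c}$, the right side is locally Lipschitz in $\xi_0\in\mathbb R^{n-q+\nu}$.

Suppose $n-q+\nu<2q(\ell+r)$. The image of this map is then Lebesgue null. There are countably many choices of $\rho$ and $I$, so by Fubini's theorem the matrices $\Theta$ that satisfy (14) for some $\rho,\xi_0$ form a null set. By Step 2 this set contains $\mathcal O$. The contradiction proves 2).

In case 3), suppose $\nu<N$. The set
$$\mathcal E=\{(\Theta,z):\text{(14) holds for some }\rho\text{ and some }\xi_0=(z;\eta)\text{ with }|\xi_0|<\rho\}$$
is $\sigma$-compact, hence measurable. The same count with $z$ fixed shows that each section at fixed $z$ is Lebesgue null. By Step 2, each section at fixed $\Theta\in\mathcal O$ has $\mu$-measure one. This contradicts Fubini's theorem. $\square$

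### F. Proof of Theorem 4

The cancelling gain depends continuously on the plant. Consider any plant within distance $\delta$ of $\mathcal S$ whose cancelling gain $\Theta'$ lies in $\mathcal B$. Such plants form a neighborhood of $\mathcal S$. Put $\tilde\Theta=\Theta-\Theta'$. Under (11),

$$\mathrm de=a\,\mathrm dt+b\,\mathrm dw,\qquad (a;b)=M'\tilde\Theta\phi+\Lambda'e,\tag{15}$$

where $M'=I+O(\delta)$ and $\Lambda'=(-I;0)+O(\delta)$.

For $\delta\le\delta_0$, with $\delta_0$ small, the drift of $U$ is at most $-U/c+c$ for all $\Theta\in\mathcal B$. Second moments of $x$ and $u$ are therefore bounded, however $\Theta$ moves in $\mathcal B$. The condition on $\eta$ in Definition 1 follows. It remains to prove convergence.

Fix a window $[kT,(k+1)T]$ with $k\ge1$, and condition on its initial data. A superscript $+$ marks values at its end. In the window estimates, $e$, $U$ and $\tilde\Theta$ denote values at its start, and $s^2=|\tilde\Theta|^2+|e|^2$. The *frozen* process keeps $\Theta$ constant over the window.

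*Step 1: choice of $U_0$.* For the frozen process, Itô's formula and (15) give
$$\mathbb EU^+\le\lambda U+c_0,\qquad \mathbb E|e^+|^2\le\lambda|e|^2+c_0|\tilde\Theta|^2(1+U).$$
Here $\lambda\in(0,1)$ and $c_0$ do not depend on $T\ge1$ or $\delta\le\delta_0$. Put
$$\rho=\frac{1-\lambda}4,\qquad \kappa=\frac{2\rho}{c_0},\qquad \mathsf V=|\tilde\Theta|^2U+\kappa|e|^2,\qquad U_0=\frac{c_0+2}{\rho}.$$
Then $\mathbb E\mathsf V^+\le(1-2\rho)\mathsf V+(c_0+1)|\tilde\Theta|^2$. If $U\le U_0$, then $\chi=1$. Otherwise $\rho\mathsf V\ge(c_0+2)|\tilde\Theta|^2$. In both cases,

$$\mathbb E\mathsf V^+\le(1-\rho)\mathsf V-|\tilde\Theta|^2+(c_0+2)\chi|\tilde\Theta|^2 .\tag{16}$$

If $\chi>0$, the initial point $(e,z,x_d)$ lies in a fixed compact set $\mathcal K$.

*Step 2: the mean update.* Run the frozen process from $\mathcal K$. Keep its path of $z$, and solve (15) with arbitrary data $(\mathsf e,Y)$ in place of the initial error and $\tilde\Theta$. Write $Y=(Y_1;Y_2)$. The solution is linear in $(\mathsf e,Y)$. The expected sum of the matrices $\Xi$ over the window is therefore a linear map $\mathcal A(\mathsf e,Y)$. Its actual value is $\mathcal A(e,\tilde\Theta)$.

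For fixed $T$ and $\beta$, uniformly on $\mathcal K$, we have $\mathcal A=\mathcal A_0+O(\delta+h^{1/2})$, where

$$\mathcal A_0(\mathsf e,Y)=\mathbb E\int_0^T\Big(\beta\big(\omega Y_1\phi\phi^\top+Y_2\phi\,\varsigma^\top\big);\ \ \omega\sigma\hat\sigma\,Y_2\phi\phi^\top\Big)\mathrm dt .\tag{17}$$

This expectation is along the nominal closed loop with $\Theta=\Theta^\circ$. The symbols $\varsigma$ and $\hat\sigma$ denote the diffusion coefficients of $\omega\phi$ and $z_1$ in that loop.

To see (17), note first that replacing the plant and gain by their nominal values changes all processes by $O(\delta)$ in every $L^p$, for $|(\mathsf e,Y)|\le1$. In the nominal case, $\varepsilon$ is the integral of $Y_1\phi\,\mathrm dt+Y_2\phi\,\mathrm dw$ over one sampling interval, up to $O(h^{3/2})$. In the first block of $\Xi$, write $\omega\phi$ as its value at the left endpoint plus its increment. These two parts give the drift term and the covariation term in (17). The second block gives the covariation with $z_1$. Each of the $T/h$ remainders has expectation $O(h^{3/2})$.

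*Step 3: choice of $\beta,T,\delta,h$.* In the nominal loop, $e$ decays exponentially and $z$ approaches its steady state. The factor $\omega$ makes the integrands in (17) bounded and Lipschitz in $z$. Hence, uniformly on $\mathcal K$,
$$T^{-1}\mathcal A_0(\mathsf e,Y)\longrightarrow\big(\beta(Y_1G_1+Y_2G_3);\ Y_2G_2\big)\quad(T\to\infty),$$
where $G_3=\langle\phi\varsigma^\top\rangle$.

By Lemma 3, $G_1,G_2>0$. For small $\beta$, the Frobenius inner product of this limit with $Y$ is thus positive definite in $Y$. Fix such a $\beta$, and then $T\ge1$ so large that on $\mathcal K$
$$2\operatorname{tr}\big(Y^\top\mathcal A_0(\mathsf e,Y)\big)\ge(c_0+2)|Y|^2 .$$
Let $\kappa_0=\frac14\min\{1,\rho\kappa\}$. Fix $\delta\le\delta_0$ and $h$, with $T/h$ an integer, so small that $2\|\mathcal A-\mathcal A_0\|\le\kappa_0$. Then

$$2\operatorname{tr}\big(\tilde\Theta^\top\mathcal A(e,\tilde\Theta)\big)\ge(c_0+2)|\tilde\Theta|^2-\kappa_0s^2 .\tag{18}$$

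*Step 4: removing the freezing.* If $\chi=0$, the actual process is frozen. Suppose $\chi>0$ and $\gamma\le1$. Since $\Theta\in\mathcal B$, the supremum of $|x|$ over the window has bounded moments of all orders.

Use induction over the finitely many sampling instants, together with (15) and Hölder's inequality. It shows that the error, the parameter error and each $\Xi$ are $O(s)$ in every $L^p$. So $\Theta$ moves by $O(\gamma s)$. It follows that $e$, $z$ and $\Xi$ differ from their frozen counterparts by $O(\gamma s)$ in every $L^p$. In particular, (16) holds for the actual process with an added term $c\gamma s^2$.

Projection onto $\mathcal B$ does not increase the distance to $\Theta'$. At the $i$th sampling instant, therefore,
$$|\tilde\Theta_{i+1}|^2\le|\tilde\Theta_i|^2-2\gamma\chi\operatorname{tr}(\tilde\Theta_i^\top\Xi_i)+\gamma^2|\Xi_i|^2 .$$
Summing over the window and using (18) gives

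$$\mathbb E|\tilde\Theta^+|^2\le|\tilde\Theta|^2-\gamma(c_0+2)\chi|\tilde\Theta|^2+\gamma\kappa_0s^2+c\gamma^2s^2 .\tag{19}$$

This also holds when $\chi=0$.

*Step 5: choice of $\gamma$.* Let $W=|\tilde\Theta|^2+\gamma\mathsf V$. Add (19) to $\gamma$ times the version of (16) from Step 4. The terms containing $\chi$ cancel, and
$$\mathbb EW^+\le W-\gamma\big(\rho\mathsf V+|\tilde\Theta|^2\big)+\gamma(\kappa_0+c\gamma)s^2 .$$
By the definition of $\kappa_0$, we have $4\kappa_0s^2\le\rho\mathsf V+|\tilde\Theta|^2$. Choosing $\gamma\le\min\{\rho,\kappa_0/c\}$ yields
$$\mathbb EW^+\le(1-\gamma/2)\,W .$$
Thus $\mathbb EW(kT)$ decays geometrically. The estimates of Steps 1 and 4 also give $\mathbb E(|e(t)|^2+|\tilde\Theta(t)|^2)\le c\gamma^{-1}\mathbb EW(kT)$ throughout the window. This completes the proof. $\square$
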